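# RANDOMIZED SCALAR RELAXATION OF THE MODIFIED NEWTON METHOD: THE ASYMPTOTIC KRYLOV RATE UNDER BISHOP'S PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We relax the modified Newton method by a scalar that is taken from one secant equation, perturbed slightly at random, and kept for a growing number of steps. Only a fixed number of vectors and scalars is stored. Assume that the unrelaxed map is a contraction with a Hölder remainder at its interior fixed point. If the space is complex and the derivative there has Bishop's property, or the space is a real Hilbert space and the derivative is self-adjoint, then almost surely the root convergence factor is at most that of the best Krylov method for the linearized equation with a generic starting point. For compact nonlinearities the convergence is R-superlinear in every Banach space, a real space being first doubled. As a special case, a randomized, safeguarded cyclic Barzilai–Borwein method with growing cycles converges R-superlinearly in every finite dimension on strongly convex functions with Lipschitz gradient and Hölder Hessian. All results are asymptotic and assume exact arithmetic.

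2020 *Mathematics Subject Classification:* 65J15, 47H10, 47A11, 65K10.
*Key words:* Newton-like method, relaxation parameter, superlinear convergence, Green function, Bishop's property.

## 1 Introduction

In what follows, $X$ and $Y$ are Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$, $B_r[x]$ is a closed ball, and $\sigma(A)$ is the spectrum of a bounded operator $A$, or of its complexification. For a polynomial $P$ and a compact set $K\subset\mathbb C$ we put $\|P\|_K=\max_K|P|$. The *root factor* of a sequence $z_n\to x^*$ is $\limsup_n\|z_n-x^*\|^{1/n}$. Convergence is *R-superlinear* if this number is zero.

Let $F$ be a Fréchet differentiable map from an open convex set $\Omega\subseteq X$ into $Y$, and consider the equation

$$F(x)=0. \tag{1}$$

A single inverted derivative gives the operators

$$G(x)=[F'(x_0)]^{-1}F(x),\qquad T=I-G,\qquad S_\alpha=I-\alpha G. \tag{2}$$

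The modified Newton method iterates $T$. Under a Kantorovich condition, $T$ is a contraction with some constant $\delta<1$.

Sahu, Singh and Singh [16] proposed iterating $TS_\alpha$. Karaca and Yildirim [8] proposed $TS_\alpha S_\beta$, with fixed $\alpha,\beta\in(0,1)$, and obtained the contraction constant

$$\delta\,(1-\alpha(1-\delta))\,(1-\beta(1-\delta)). \tag{3}$$

This is smaller than $\delta$. However, it costs three values of $F$, and it is larger than $\delta^3$. So the question behind these methods remains: how fast can a composition of the operators $S_\alpha$ be, per value of $F$, if nothing is known about the spectrum beyond the bound $\delta$?

There is a natural limit. Let $x^*$ solve (1), and put $A=G'(x^*)$ and $K=\sigma(A)$. The best root factor of polynomial (Krylov) methods for the linearized equation is

$$\eta(K)=\inf\{\|P\|_K^{1/d}:\ d\ge1,\ \deg P\le d,\ P(0)=1\}; \tag{4}$$

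see Nevanlinna [11]. Full GMRES attains it by storing a growing basis. Broyden's method is superlinear under compactness assumptions [6, 7], but it stores all its updates. Conjugate gradients need few vectors, but they use symmetry and a momentum term.

For scalar relaxation of linear systems, Reichel [15] takes the reciprocal parameters to be Leja points of a set containing $K$, and Calvetti and Reichel [3] estimate that set during the iteration. Pronzato and Zhigljavsky [12] reach, for positive definite systems, the factor of the smallest interval containing $K$.

The simplest adaptive rule is the secant parameter of Barzilai and Borwein [1]. Yang and Yuan [17] recently showed that its worst-case asymptotic factor is only that of steepest descent. Dai and Fletcher [4] and Dai, Hager, Schittkowski and Zhang [5] gave evidence that reusing such a parameter for more than about $d/2$ steps produces superlinear convergence in dimension $d$. The local convergence proved in [5] is linear. Random relaxation of a step length was used by Raydan and Svaiter [14].

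We combine reuse and randomization, in a setting that contains (2). Let $D\subseteq X$ be closed, let $T:D\to D$, and put $G=I-T$ and $S_\alpha=I-\alpha G$. The conditions are the following.

**(A1)** $T$ is a contraction for some equivalent norm of $X$, regarded as a real space, and its fixed point $x^*$ is an interior point of $D$.

**(A2)** There are a bounded $\mathbb K$-linear operator $A$ and constants $\delta\in(0,1)$, $p\in(0,1]$, $L\ge0$ such that $\|I-A\|\le\delta$ and
$$\|G(x)-A(x-x^*)\|\le L\|x-x^*\|^{1+p},\qquad x\in D.$$

**(A3)** Either $\mathbb K=\mathbb C$ and $A$ has Bishop's property (Definition 1), or $\mathbb K=\mathbb R$ and $A$ is self-adjoint for an inner product that gives an equivalent norm.

**The method.** Let $\Delta=\{\lambda\in\mathbb K:|\lambda-1|\le\delta\}$. Fix any $\kappa\in(0,1)$ and put $\omega_k=\kappa^{k^{5/2}}$. Let $\xi_1,\xi_2,\dots$ be independent, with $\xi_k$ uniformly distributed on $\{\xi\in\mathbb K:|\xi|\le\frac14k^{-1/4}\}$. Start at any $z_0\in D$ with $\lambda_1=1$.

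Cycle $k$ begins with a safeguard: if the current point has $\|G(x)\|>\omega_k$, apply $T$ until $\|G(x)\|\le\omega_k^2$. Call the current point $x_k$ and compute

$$\begin{cases}\beta_k=1/\lambda_k+\xi_k,\\[1mm] y_k=S_{\beta_k}^{\,k^2-1}(x_k),\qquad y_k'=S_{\beta_k}(y_k),\\[1mm] \lambda_{k+1}=\operatorname*{arg\,min}\limits_{\lambda\in\Delta}\|G(y_k')-G(y_k)-\lambda(y_k'-y_k)\|.\end{cases} \tag{5}$$

The next cycle starts from $y_k'$. Among several minimizers we take the one nearest to $1$. If a step would leave $D$, it is not taken, the cycle ends, and $\lambda_{k+1}=1$.

Let $z_0,z_1,\dots$ be all the points visited, including those of the safeguard. Each step has the form $z_{n+1}=z_n-\gamma_nG(z_n)$ and costs one value of $G$, and

$$\tfrac14\le|\gamma_n|\le M:=2/(1-\delta).$$

Our main result is that, under (A1)–(A3), the root factor of $\{z_n\}$ is almost surely at most $\eta(\sigma(A))$. The method keeps no record of the spectrum or of earlier parameters. Each cycle nearly aligns the residual with an eigenvector, and the next cycle damps the corresponding part of the spectrum.

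We shall use one definition and two groups of known facts.

**Definition 1.** [2] *A bounded operator $A$ on a complex Banach space $X$ has* Bishop's property, *usually called property $(\beta)$, if the following holds for every open $U\subseteq\mathbb C$ and all holomorphic $f_n:U\to X$. Whenever $(A-z)f_n(z)\to0$ locally uniformly, also $f_n\to0$ locally uniformly.*

**Lemma 1.** [9] *Every decomposable operator has Bishop's property. In particular, this holds for normal operators on Hilbert spaces, for multiplication operators on $C(S)$ with $S$ compact, and for all operators with totally disconnected spectrum.*

**Lemma 2.** [11, 13] *Let $K$ be a nonempty compact subset of $\{|z-1|\le\delta\}$. If $K$ has logarithmic capacity zero, then $\eta(K)=0$ and $K$ is totally disconnected. This is the case if $K$ is countable. If $K$ has positive capacity, then $\eta(K)=e^{-g(0)}>0$, where $g$ is the Green function of the unbounded component of $\mathbb C\setminus K$ with pole at infinity.*

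## 2 Main results

Four lemmas prepare the convergence theorem. The first says that repeating one relaxed step produces an approximate eigenvector for most values of the parameter. In the complex case it needs no spectral assumption.

**Lemma 3.** *Let $\|A\|\le2$, and let $X$ be complex, or real with $A$ as in (A3). There is a constant $C$ with the following property. For $u\in X$, $m\ge1$ and $\tau>0$, the vector $w=(I-\beta A)^{m-1}u$ satisfies*

$$\inf_{\lambda\in\mathbb K}\|(A-\lambda)w\|\le C\tau\|w\| \tag{6}$$

*for all $\beta\in\mathbb K$ with $|\beta|\le M$, outside a set of Lebesgue measure at most $C/(m\tau^2)$.*

*Proof.* We may assume $u\ne0$. Put $f(\beta)=(I-\beta A)^mu$, so that $f=w-\beta Aw$ and $f'=-mAw$. We first show that, outside a set of the stated measure, there is a scalar $c$ with

$$\|Aw-cf\|\le3\tau(1+|c|)\|f\|. \tag{7}$$

Let $\mathbb K=\mathbb C$. The function $\log\|f\|$ is subharmonic and is at most $m\log|\beta|+O(1)$ at infinity. Hence its Riesz measure $\mu$ has mass at most $m$. Put $\rho=1/(m\tau)$. Let $J(\beta)$ be the mean of $\log\|f\|$ on the circle $|z-\beta|=\rho$, minus $\log\|f(\beta)\|$. By Jensen's formula and Fubini's theorem,

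$$J(\beta)=\int_0^\rho\mu\{|z-\beta|<t\}\,\frac{dt}t,\qquad \int_{\mathbb C}J\le\frac{\pi m\rho^2}2=\frac{\pi}{2m\tau^2}.$$

So it suffices to treat a point $\beta$ with $J(\beta)\le1$. On the disc $|z-\beta|<\rho$, the Poisson integral of $\log\|f\|$ is the real part of a holomorphic function $\varphi$, and $\|e^{-\varphi}f\|\le1$. Cauchy's estimate at the center gives

$$\|f'(\beta)-\varphi'(\beta)f(\beta)\|\le\rho^{-1}e^{J(\beta)}\|f(\beta)\|.$$

Dividing by $m$, we obtain (7).

Let $\mathbb K=\mathbb R$. An equivalent norm changes only $C$, so we use the Hilbert norm. In it $\|A\|\le2$ still holds, because $\|A\|$ is the spectral radius. If $f$ has a real zero, then $u$ is an eigenvector and (6) is trivial. Otherwise put

$$\psi=\frac{\langle Aw,f\rangle}{\|f\|^2},\qquad V=\frac{\|Aw-\psi f\|^2}{\|f\|^2}.$$

For $Z=\|f\|^2$, self-adjointness gives $Z'=-2m\langle Aw,f\rangle$ and $Z''=2m(2m-1)\|Aw\|^2$. Therefore $\psi'=\psi^2-(2m-1)V$, and

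$$(2m-1)\int_{-M}^M\frac{V}{1+\psi^2}\,d\beta=\int_{-M}^M\Big(\frac{\psi^2}{1+\psi^2}-(\arctan\psi)'\Big)d\beta\le2M+\pi.$$

Markov's inequality yields (7) with $c=\psi$.

It remains to deduce (6), for $w\neq0$. Put $b=1+c\beta$ and $\tau'=3(1+2M)\tau$. By (7),

$$\|bAw-cw\|\le\tau'(1+|c|)\|w\|.$$

Thus $|c|\le2|b|+\tau'(1+|c|)$, while $1\le|b|+M|c|$. If $(1+M)\tau'\le\frac12$, these inequalities give $1+|c|\le2(3+2M)|b|$, and (6) holds with $\lambda=c/b$. For larger $\tau$, take $\lambda=0$ and enlarge $C$. □

Bishop's property enters only through the next lemma.

**Lemma 4.** *Let $A$ have Bishop's property and let $0<\rho\le1$. There is a constant $C$ such that, for all $|\lambda|\le2$, all $u\in X$ and all polynomials $P$,*

$$\|P(A)u\|\le C\Big(\|(A-\lambda)P(A)u\|+\|u\|\max_{|z-\lambda|\le\rho}|P(z)|\Big).$$

*Proof.* There is $C$ such that

$$\|\Phi(\lambda)\|\le C\max_{|z-\lambda|\le\rho}\|(A-z)\Phi(z)\| \tag{8}$$

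for all $|\lambda|\le2$ and all $X$-valued polynomials $\Phi$. Otherwise there would be $\lambda_n\to\lambda$ and $\Phi_n$ with $\|\Phi_n(\lambda_n)\|=1$ and $(A-z)\Phi_n(z)\to0$ uniformly on $|z-\lambda|<\rho/2$. This contradicts Definition 1.

Put $v=P(A)u$. There is an $X$-valued polynomial $f$ with $v-P(z)u=(A-z)f(z)$. For $\Phi(z)=v+(z-\lambda)f(z)$ we have $\Phi(\lambda)=v$ and

$$(A-z)\Phi(z)=(A-\lambda)v-(z-\lambda)P(z)u.$$

Now apply (8). □

The third lemma brings in the number $\eta(K)$.

**Lemma 5.** *Let $K\subseteq\{|z-1|\le\delta\}$ be compact and let $\eta(K)<\theta<1$. There is $\varepsilon\in(0,\frac{1-\delta}2)$ such that, with*

$$\chi(a,b)=\frac{|a-b|+\varepsilon}{|b|-\varepsilon},$$

*every finite sequence $a_1,\dots,a_n$ in $K$ has a term $a$ with $\prod_{t=1}^n\chi(a,a_t)\le\theta^n$.*

*Proof.* Choose $\theta_0<\theta$ and a polynomial $P$ of degree at most $d$ with $P(0)=1$ and $\|P\|_K<\theta_0^d$. Let $\varepsilon=s^2<\frac{1-\delta}2$, where $s<\frac12$ is so small that $|P|\le\theta_0^d$ within distance $\varepsilon$ of $K$.

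Suppose that the assertion fails for $a_1,\dots,a_n$, and put $Q(z)=\prod_t(1-z/a_t)$. Let $U$ consist of $\infty$ and all points at distance greater than $\varepsilon$ from $\{a_1,\dots,a_n\}$. Take $z\in\partial U$ and a term $a$ with $|z-a|=\varepsilon$.

Let $q$ be the proportion of indices with $|a-a_t|\le s$, and let $c=6/(1-\delta)$. We have $\chi(a,a_t)\le cs$ for these indices and $\chi(a,a_t)\le c$ for all. Hence $\theta\le cs^q$, that is,

$$q\le\frac{\log(c/\theta)}{\log(1/s)}.$$

Moreover,

$$\frac{\chi(a,a_t)}{|1-z/a_t|}\le\Big(1+\frac{2\varepsilon}{|z-a_t|}\Big)(1+c\varepsilon).$$

The first factor on the right is at most $3$, and at most $1+4s$ if $|a-a_t|>s$. Consequently

$$|Q(z)|^{1/n}\ge\frac{\theta}{3^q(1+4s)(1+c\varepsilon)}>\theta_0$$

if $s$ is small enough, independently of the sequence.

The function $P^n/Q^d$ is holomorphic near $\overline U$, including at $\infty$, and its modulus is less than $1$ on $\partial U$. It equals $1$ at $0\in U$, which contradicts the maximum principle. □

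The favorable term in Lemma 5 need not occur near the end of the sequence. The last lemma removes this difficulty.

**Lemma 6.** *Let $E$ be a finite set. Let $h:E\times E\to\mathbb R$ be such that every nonempty finite sequence $(a_t)$ in $E$ has a term $a$ with $\sum_th(a,a_t)\le0$. For each $\nu>0$ there is $C_0\ge0$ with the following property. If $a_0,\dots,a_n\in E$ and $Y_0,\dots,Y_n\in\mathbb R$ satisfy*

$$Y_l-Y_i\le1+\sum_{t=i}^{l-1}h(a_l,a_t),\qquad0\le i<l\le n, \tag{9}$$

*then $Y_n-Y_0\le\nu n+C_0$.*

*Proof.* Put $H=1+\max|h|$, so that $Y_l-Y_i\le H(l-i)$. We use induction on the number $s$ of distinct terms, for all $\nu$ at once. If $s=1$, then $h(a_0,a_0)\le0$ and $Y_n-Y_0\le1$.

Let $C'$ serve for fewer than $s$ distinct terms and for $\nu/2$. Fix a positive integer $W\ge2C'/\nu$. Call an index $j\in[W,n]$ *full* if all $s$ values occur among $a_{j-W},\dots,a_j$. Let $j$ be the last full index, or $j=0$ if there is none.

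If $j>0$, there is $l\in[j-W,j]$ with $\sum_{t=0}^jh(a_l,a_t)\le0$. By (9), $Y_l-Y_0\le1+(W+1)H$. So in either case

$$Y_j-Y_0\le1+(2W+1)H.$$

Divide $[j,n]$ into intervals of length $W$ and a shorter remainder. Each interval of length $W$ contains fewer than $s$ values, so $Y$ increases across it by at most $\nu W/2+C'\le\nu W$. The remainder contributes at most $WH$. □

We now come to the main theorem.

**Theorem 1.** *Assume (A1)–(A3). For every $z_0\in D$, almost surely the safeguard acts only finitely often and the method (5) satisfies*

$$\limsup_{n\to\infty}\|z_n-x^*\|^{1/n}\le\eta(\sigma(A)). \tag{10}$$

*If $D=X$ and $G$ is affine, (10) also holds without the safeguard.*

*Proof.* Write $K=\sigma(A)$ and note that $\eta(K)\le\delta<1$. If the iteration reaches $x^*$, it stays there, so we disregard such outcomes. In the real case, Lemma 4 is applied to the complexification of $A$, which has Bishop's property by Lemma 1.

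*Step 1: linearization.* By (A1), $\|G(x)\|$ and $\|x-x^*\|$ are comparable on $D$. Hence there is $\Gamma\ge1+2M$ such that each step multiplies $\|G\|$ by at most $\Gamma$. By (A2), a step with parameter $\gamma$ satisfies

$$G(S_\gamma x)=(I-\gamma A)G(x)+O(\|G(x)\|^{1+p}).$$

Suppose that $x'$ arises from $x$ by $n$ steps with parameters $\gamma_j$, and put $P(z)=\prod_j(1-\gamma_jz)$. Induction gives a constant $C_1$ with

$$\|G(x')-P(A)G(x)\|\le C_1^n\|G(x)\|^{1+p}. \tag{11}$$

We have $\|G(x_k)\|\le\omega_k$ and $\Gamma^{k^2}\omega_k\to0$. Since $x^*$ is interior to $D$, no cycle with large $k$ is interrupted.

*Step 2: alignment.* Put

$$u_k=G(x_k),\qquad v_k=G(y_k),\qquad w_k=(I-\beta_kA)^{k^2-1}u_k.$$

Given $\xi_1,\dots,\xi_{k-1}$, the vector $u_k$ is fixed, and $\beta_k$ is uniform on a set of measure at least $k^{-1/2}/16$. Apply Lemma 3 with $m=k^2$ and $\tau=k^{-1/8}$. The inequality

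$$\inf_\lambda\|(A-\lambda)w_k\|\le Ck^{-1/8}\|w_k\| \tag{12}$$

fails with probability $O(k^{-5/4})$. By the Borel–Cantelli lemma, almost surely it holds for all large $k$. We fix such an outcome.

*Step 3: a window of cycles.* Let $\eta(K)<\theta_1<\theta<1$, and choose $\nu>0$ with $\theta_1e^\nu<\theta$. Take $\varepsilon$ and $\chi$ from Lemma 5 for $\theta_1$, and a finite $\varepsilon/5$-net $E\subseteq K$ of $K$. Let $C_0$ be given by Lemma 6 for $h=\log(\chi/\theta_1)$. Finally choose $N$ with

$$\Gamma e^{C_0}(\theta_1e^\nu)^{N-1}\le\theta^N. \tag{13}$$

We claim that, if $k$ is large and the safeguard does not act in cycles $k+1,\dots,k+N-1$, then

$$\|G(y'_{k+N-1})\|\le\theta^{Nk^2}\|u_k\|. \tag{14}$$

Below, $i$ and $l$ range over $k,\dots,k+N-1$, and implied constants do not depend on $k$. The window has $O(k^2)$ steps, and its residuals are at most $e^{O(k^2)}\omega_k$. So between any two of its points the right side of (11) is at most

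$$e^{-k^{7/3}}\|G(x)\|. \tag{15}$$

Suppose first that $\|w_l\|\le e^{-k^{9/4}}\|u_l\|$ for some $l$. By (15), $\|v_l\|\le2e^{-k^{9/4}}\|u_l\|$. The whole window then multiplies the norm of the residual by at most $e^{-k^{9/4}+O(k^2)}$, and (14) follows.

Otherwise (15) gives $\|v_l-w_l\|\le k^{-1}\|w_l\|$ for all $l$. By (12), some $\lambda$ satisfies $\|(A-\lambda)v_l\|=O(k^{-1/8})\|v_l\|$. As $\|I-A\|\le\delta$, this $\lambda$ is within $O(k^{-1/8})$ of $\Delta$, so we may take it in $\Delta$. The vector whose norm is minimized in (5) equals $-\beta_l(A-\lambda)v_l$, up to an error that is independent of $\lambda$ and at most $e^{-k^{7/3}}\|v_l\|$. Therefore

$$\|(A-\lambda_{l+1})v_l\|=O(k^{-1/8})\|v_l\|. \tag{16}$$

The resolvent of $A$ is bounded outside each neighborhood of $K$, so $\operatorname{dist}(\lambda_{l+1},K)\to0$ as $k\to\infty$. Also $1/\beta_{l+1}-\lambda_{l+1}\to0$. For large $k$ we can thus choose $a_l\in E$ within $\varepsilon/4$ of both $\lambda_{l+1}$ and $1/\beta_{l+1}$.

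Let $i<l$, and let $P$ be the polynomial of the steps from $y_i$ to $y_l$. It is the product of $\prod_{t=i}^{l-1}(1-\beta_{t+1}z)^{k^2}$ and $O(k)$ further linear factors. For $|z-\lambda_{l+1}|\le\varepsilon/4$ we have $|1-\beta_{t+1}z|\le\chi(a_l,a_t)$. Hence, on that disc,

$$|P(z)|\le e^{O(k)}\Pi,\qquad\text{where }\ \Pi=\prod_{t=i}^{l-1}\chi(a_l,a_t)^{k^2}.$$

By (15), $\|v_l-P(A)v_i\|\le e^{-k^{7/3}}\|v_i\|$. Lemma 4 now gives

$$\|v_l\|\le C\Big(\|(A-\lambda_{l+1})v_l\|+\big(e^{O(k)}\Pi+e^{-k^{7/3}}\big)\|v_i\|\Big).$$

By (16), the first term can be absorbed on the left. Since $\chi\ge\varepsilon/2$, we also have $e^{-k^{7/3}}\le\Pi$ for large $k$. Thus $\|v_l\|\le e^{O(k)}\Pi\|v_i\|$.

It follows that, for large $k$, the numbers

$$Y_l=k^{-2}\log\|v_l\|-l\log\theta_1$$

satisfy (9) on the window. Lemma 6 yields

$$\|v_{k+N-1}\|\le\big(e^{C_0}(\theta_1e^\nu)^{N-1}\big)^{k^2}\|v_k\|.$$

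There are $k^2-1$ steps from $x_k$ to $y_k$, and one step after $y_{k+N-1}$. Together they contribute at most $\Gamma^{k^2}$, and (13) proves (14).

*Step 4: the safeguard.* Suppose that $k$ is large and $\|u_k\|\le\omega_k^2$, as is the case when the safeguard acts. During the next $N$ cycles the residuals are at most $e^{O(k^2)}\omega_k^2\le\omega_{k+N}$. So the safeguard does not act in cycles $k+1,\dots,k+N$. Since $\log(\omega_k/\omega_{k+N})=O(k^{3/2})$, (14) gives

$$\|u_{k+N}\|\le\theta^{Nk^2}\omega_k^2\le\omega_{k+N}^2.$$

By induction the safeguard never acts again.

*Step 5: conclusion.* We now have $\|u_{k+N}\|\le\theta^{Nk^2}\|u_k\|$ for all large $k$. Hence

$$\log\|u_k\|\le(1+o(1))\frac{k^3}3\log\theta.$$

A point $z_n$ of cycle $k$ has $n=k^3/3+O(k^2)$ and $\|G(z_n)\|\le\Gamma^{k^2}\|u_k\|$. The root factor is therefore at most $\theta$. Letting $\theta\downarrow\eta(K)$ proves (10).

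If $G$ is affine on $X$, the left side of (11) vanishes. Steps 2, 3 and 5 then need no bound on the residuals. □

The next theorem shows that (10) cannot be improved for the linearized equation, even by methods with unlimited storage. Results of this kind are known from Müller [10] and Nevanlinna [11]. We include a short proof of the form needed here.

**Theorem 2.** *Let $G(x)=A(x-x^*)$ on $X$, with $\|I-A\|<1$. Let $X$ be complex, or real with $A$ as in (A3). For all $z_0$ in a dense $G_\delta$ subset of $X$, every sequence with*

$$z_n\in z_0+\operatorname{span}\{G(z_0),AG(z_0),\dots,A^{n-1}G(z_0)\}$$

*satisfies $\limsup_n\|z_n-x^*\|^{1/n}\ge\eta(\sigma(A))$.*

*Proof.* Let $K=\sigma(A)$. We may assume $\eta(K)>0$, so that $\partial K$ is infinite. With $e=z_0-x^*$, we have $z_n-x^*=P(A)e$, where $\deg P\le n$ and $P(0)=1$. In particular $\|P\|_K\ge\eta(K)^n$.

Fix $n\ge3$ and choose $a_0,\dots,a_n\in\partial K$ maximizing $\prod_{i<j}|a_i-a_j|$. Their Lagrange polynomials are bounded by $1$ on $K$, so

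$$\|P\|_K\le(n+1)\max_i|P(a_i)|.$$

Each $a_i$ is an approximate eigenvalue of $A^*$, and $\|\cdot\|_K$ is a norm on the polynomials of degree at most $n$. Hence there are functionals $\phi_i$ of norm one such that, for all these polynomials,

$$\|\phi_i\circ P(A)-P(a_i)\phi_i\|\le2^{-n}\|P\|_K.$$

Let $O_n$ be the open set where $\min_i|\phi_i|>n^{-4}$. For $e\in O_n$,

$$\|P(A)e\|\ge\Big(\frac1{n^4(n+1)}-2^{-n}\|e\|\Big)\|P\|_K.$$

So the assertion holds whenever $e$ lies in infinitely many $O_n$.

Choose unit vectors $f_i$ with $|\phi_i(f_i)|\ge\frac12$, and independent $t_i$ uniform on $[-n^{-2},n^{-2}]$. For any $e$, the vector $e+\sum t_if_i$ lies outside $O_n$ with probability at most $2(n+1)n^{-2}<1$. Thus every point is within $(n+1)n^{-2}$ of $O_n$. Each set $\bigcup_{n\ge m}O_n$ is therefore open and dense, and Baire's theorem finishes the proof. □

In a real space, real parameters may be unable to give superlinear convergence (Example 1). We then use the *doubled equation*. Give $X+iX$ the complex norm $\|x+iy\|=\sup_t\|x\cos t-y\sin t\|$ and put

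$$\widetilde T(x+iy)=T(x)+iT(y),\qquad x,y\in D.$$

If $T$ satisfies (A1) and (A2), so does $\widetilde T$. Indeed, it is a contraction for the norm $\max(\|x\|,\|y\|)$, and its linear part at $x^*+ix^*$ is the complexification of $I-A$, which has the same norm. One step for $\widetilde T$ costs two values of $G$, both at real points.

**Theorem 3.** *Assume (A1) and (A2). If $X$ is real and (A3) fails, apply (5) to the doubled equation and let $z_n$ denote the first components. Then the following hold almost surely.*

*(i) If $\sigma(A)$ has capacity zero, in particular if $I-A$ is compact, then $z_n\to x^*$ R-superlinearly.*

*(ii) If $\dim X<\infty$, then $\|z_n-x^*\|\le n^{-cn}$ for all large $n$, where $c>0$ depends only on $\dim X$.*

*Proof.* (i) By Lemmas 1 and 2, the equation being iterated satisfies (A3), and $\eta(\sigma(A))=0$. Apply Theorem 1.

(ii) Let $d=\dim X$. By Theorem 1, the safeguard eventually stops acting. Consider a window as in Step 3, now with $N=d+1$. We show that for large $k$ it multiplies the norm of the residual by at most $k^{-k^2/(10d)}$. This is clear in the first case of Step 3, so we may assume (16).

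On $\Delta$ we have $\|(A-\lambda)^{-1}\|\le C\operatorname{dist}(\lambda,\sigma(A))^{-d}$. Thus each $\lambda_{l+1}$ is within $O(k^{-1/(8d)})$ of an eigenvalue. Two indices $i<l$ of the window give the same eigenvalue $a$. Let $Q$ be its spectral projection.

On $\ker Q$ the operators $A-\lambda_{l+1}$ have uniformly bounded inverses. So (16) gives $\|v_l\|\le2\|Qv_l\|$. On the range of $Q$, the operator $I-\beta_{i+1}A$ is a scalar of size $O(k^{-1/(8d)})$ plus a uniformly bounded nilpotent operator. By the binomial formula,

$$\|(I-\beta_{i+1}A)^{k^2}Q\|\le k^{-k^2/(9d)}$$

for large $k$. The other factors contribute $e^{O(k^2)}$, and (15) bounds the nonlinear error. This proves the estimate for the window.

Summing logarithms over successive windows and using $n\sim k^3/3$, we obtain (ii) with $c=1/(31d(d+1))$. □

**Remark 1.** Part (i) needs no separate assumption of Bishop's property. In a complex space, Theorem 2 and Lemma 2 show that it covers every $A$ for which Krylov methods converge R-superlinearly from a generic starting point.

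We return to equation (1). The hypotheses below are center conditions of the kind used in [8, 16], on a slightly larger ball.

**Theorem 4.** *Suppose that $F'(x_0)$ is invertible and that, for some $b,L_0>0$ with $2bL_0<1$ and all $x\in\Omega$,*

$$\|[F'(x_0)]^{-1}F(x_0)\|\le b,\qquad\|[F'(x_0)]^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|.$$

*Let $r=(1-\sqrt{1-2bL_0})/L_0$, and let $B_R[x_0]\subseteq\Omega$ for some $R\in(r,1/L_0)$. Then (1) has a unique solution $x^*$ in $B_R[x_0]$.*

*Suppose also that $\|F'(x)-F'(x^*)\|\le L_1\|x-x^*\|^p$ on this ball, for some $p\in(0,1]$. Put $A=[F'(x_0)]^{-1}F'(x^*)$, and run (5) for the operators (2) with $D=B_R[x_0]$ and $\delta=L_0R$.*

*(i) If $A$ satisfies (A3), then (10) holds almost surely.*

*(ii) If $F'(x^*)-F'(x_0)$ is compact, then the convergence is almost surely R-superlinear, a real equation being doubled as in Theorem 3.*

*Proof.* We have $\|T'(x)\|\le L_0\|x-x_0\|$. So $T$ is a $\delta$-contraction on $D$. For $r\le t\le R$ and $x\in B_t[x_0]$, the mean value inequality gives

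$$\|T(x)-x_0\|\le b+\tfrac12L_0t^2\le t.$$

Hence $T$ has exactly one fixed point in $D$, and it lies in $B_r[x_0]$. This proves (A1). Next, $\|I-A\|=\|T'(x^*)\|\le L_0r$, and the Hölder condition gives (A2). Apply Theorems 1 and 3. □

**Remark 2.** Taking $P(z)=1-z$ in (4) gives $\eta(\sigma(A))\le L_0r$. The number $L_0r$ is smaller than the cube root of (3) with $\delta=L_0r$. Thus (i) improves the asymptotic estimate of [8] per value of $F$, and (ii) replaces linear convergence by superlinear convergence.

**Corollary 1.** *Let $f$ be a strongly convex $C^2$ function on a real Hilbert space, with $\Lambda$-Lipschitz gradient and Hölder continuous Hessian. Apply (5) to $G=\nabla f/\Lambda$ on $D=X$, where $\delta\in(0,1)$ is a contraction constant of $I-G$. This is gradient descent with positive step sizes. Almost surely its root factor is at most $\eta(\sigma(\nabla^2f(x^*)/\Lambda))$. In finite dimension its error is almost surely at most $n^{-cn}$ for all large $n$.*

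*Proof.* If $\mu$ is the modulus of strong convexity, then $I-G$ is Lipschitz with constant $1-\mu/\Lambda$. Conditions (A1)–(A3) hold with the self-adjoint operator $A=\nabla^2f(x^*)/\Lambda$. Apply Theorems 1 and 3. □

**Remark 3.** In Corollary 1, $\lambda_{k+1}$ is exactly the Barzilai–Borwein quotient. The corollary does not settle the behavior of the unperturbed methods with fixed cycle length studied in [4, 5]. We also do not know whether Bishop's property can be removed from Theorem 1 when the spectrum has positive capacity.

## 3 Numerical Examples

The first example shows why the random perturbation and the doubling are present. All numbers in this section are computed from closed formulas.

**Example 1.** *Let $X$ be the Euclidean plane and $G(x)=Ax$.*

Take $A=\operatorname{diag}(\frac12,\frac32)$ and $G(z_0)=(1,1)$. If all $\xi_k$ are replaced by $0$, then every residual is a multiple of $(1,\pm1)$ and every $\lambda_k$ equals $1$. The root factor is $\frac12$. With the perturbations it is almost surely $0$, by Theorem 3.

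Next take $A=\begin{pmatrix}1&-1/2\\1/2&1\end{pmatrix}$. For every real $\alpha$,

$$\|(I-\alpha A)x\|=|1-\alpha(1+i/2)|\,\|x\|\ge\|x\|/\sqrt5.$$

So no sequence of real parameters gives superlinear convergence from $z_0\neq0$. The doubled method does.

The second example shows that one rule adapts to the shape of the spectrum.

**Example 2.** *Let $S\subseteq[\frac14,1]$ be compact with $\frac14\in S$. On the complex space $C(S)$, let*

$$F(x)(s)=x(s)^2-s^2,\qquad x_0=1.$$

Theorem 4 applies with $b=\frac{15}{32}$, $L_0=1$, $r=\frac34$ and $R=\frac78$. The solution is $x^*(s)=s$, and $A$ is multiplication by $s$. Thus $\sigma(A)=S$, and (A3) holds by Lemma 1.

The table gives root factors per value of $F$. The methods of [16] and [8] are taken with $\alpha=\beta=\frac12$. The last column is the almost sure bound (10).

| $S$ | modified Newton | method of [16] | method of [8] | method (5) |
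|---|---|---|---|---|
| $[\frac14,1]$ | 0.750 | 0.810 | 0.831 | $1/3\approx0.333$ |
| $[\frac14,\frac38]\cup[\frac78,1]$ | 0.750 | 0.810 | 0.831 | $(\sqrt{21}-4)/\sqrt5\approx0.261$ |
| countable | 0.750 | 0.810 | 0.831 | $0$ |

The first three factors are $\frac34$, $(\frac34\cdot\frac78)^{1/2}$ and $(\frac34\cdot\frac78\cdot\frac78)^{1/3}$, and they are attained at $s=\frac14$. The value for two intervals follows from the Green function of one interval through the map $z\mapsto(z-\frac58)^2$.

**Example 3.** *On the real space $C[0,1]$, consider the Fredholm equation*

$$F(x)(s)=x(s)-\varphi(s)-\int_0^1H(s,t)\,x(t)^2\,dt=0.$$

*Let $\varphi$ and $H$ be continuous, with $\|\varphi\|\le b$ and $\max_s\int_0^1|H(s,t)|\,dt\le c$, where $b,c>0$ and $4bc<1$.*

For $x_0=0$ we have $F'(x_0)=I$ and $L_0=2c$. The derivative is Lipschitz, and $F'(x^*)-I$ is a compact integral operator. By Theorem 4, the doubled method converges R-superlinearly almost surely. It solves no linear system and uses no smoothness of the kernel beyond continuity.
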